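\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Kantorovich's theorem on Newton's method for generalized equations under a condition on the symmetric part of the derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kantorovich-type theorems for the generalized equation $F(x)+T(x)\ni0$, with $T$ maximal monotone on a Hilbert space, need positivity only of the symmetric part of $F'$, but assume regularity of all of $F'$. We study what remains when regularity, too, is assumed only for the symmetric part. If this part has a concave modulus of continuity $\omega$, then a Kantorovich theorem holds if and only if $\omega$ satisfies Dini's condition. Up to absolute factors, the longest admissible first step is the root $\rho$ of $\int_0^\rho\omega(s)\,ds/s=1$. Without Dini's condition, no deterministic method with a prescribed number of evaluations of $F$ and $F'$ can improve, in infinite dimension, the worst-case error given by the first evaluation. For a Lipschitz symmetric part, we show that the exact solvability constant is $\sqrt{(17-9\sqrt3)/8}=0.42005\ldots$, in place of Kantorovich's $1/2$.
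\end{abstract}

\section{Introduction}

This paper deals with the generalized equation
\begin{equation}\label{eq:ge}
F(x)+T(x)\ni0,
\end{equation}
where $\Omega$ is an open subset of a real Hilbert space $H$, the mapping $F:\Omega\to H$ is continuously Fr\'echet differentiable and $T:H\rightrightarrows H$ is maximal monotone. Nonlinear equations, variational inequalities and complementarity problems all have this form. Starting from $x_0$, Newton's method linearizes $F$ and leaves $T$ unchanged:
\begin{equation}\label{eq:newton}
F(x_k)+F'(x_k)(x_{k+1}-x_k)+T(x_{k+1})\ni0,\qquad k=0,1,\ldots.
\end{equation}

L.~V. Kantorovich \cite{Kantorovich} proved, for $T\equiv0$, that the method converges when its first step is short relative to the Lipschitz constant of $F'$. N.~H. Josephy \cite{Josephy} carried this over to variational inequalities, and L.~U. Uko \cite{Uko} to maximal monotone operators.

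G.~N. Silva \cite{Silva} replaced the Lipschitz condition by the majorant condition of Ferreira and Svaiter \cite{FS}. Write
\[
S(x):=\widehat{F'(x)}=\tfrac12\bigl(F'(x)+F'(x)^*\bigr).
\]
In that work $S(x_0)$ is positive and invertible, and a scalar function $f$ satisfies
\begin{equation}\label{eq:silva}
\|S(x_0)^{-1}\|\,\|F'(y)-F'(x)\|\le f'(\|y-x\|+\|x-x_0\|)-f'(\|x-x_0\|).
\end{equation}
I.~K. Argyros and S. George \cite{AG} refined this analysis by using smaller domains. Semi-local theorems that do not assume monotonicity can be found in \cite{CDPRV,Roubal}. Antonakopoulos and Wright \cite{AW} analyze Newton steps in the metric given by the symmetric part, assuming that $F''$ is Lipschitz. All these works assume a bound on the variation of a full derivative, or directly on the linearization error.

The two factors on the left of \eqref{eq:silva} treat $F'$ differently, since only the first ignores the skew-symmetric part. Yet it is $S$ alone that measures the monotonicity of $F$, and a constant skew-symmetric part can be moved from $F'$ into $T$ without changing \eqref{eq:ge} or \eqref{eq:newton}. We therefore ask: \emph{is there a Kantorovich theorem in which only $S$ has a prescribed modulus of continuity?} For a saddle point problem, where $F=(\nabla_uL,-\nabla_vL)$, this means prescribing a modulus for $\nabla^2_{uu}L$ and $\nabla^2_{vv}L$ and none for the coupling $\nabla^2_{uv}L$. We have not found this question in the literature.

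We answer it for every concave modulus $\omega$. Let $b$ bound the first step and put $D(b)=\int_0^b\omega(s)\,ds/s$. Then
\begin{equation}\label{eq:summary}
\begin{aligned}
D(b)+15\,\omega(b)<1&\quad\Longrightarrow\quad\text{Newton's method converges},\\
D(b)-2\,\omega(b)\ge1&\quad\Longrightarrow\quad\text{Newton's method can cycle, with $H=\R^2$ and $T\equiv0$}.
\end{aligned}
\end{equation}
Thus the answer is positive exactly when the integral is finite. When it is infinite, we show that the obstruction affects every deterministic method. When $S$ is Lipschitz, we find the exact constant for the existence of a solution and the exact radius of the ball that contains it.

Some of our tools come from elasticity, where $S$ is the strain of the displacement $F$. Korn's inequality (see \cite{Ciarlet}) and a theorem of Spanne \cite{Spanne} show that the Dini integral of the strain controls the gradient up to some factor. Here we need the exact factor, which turns out to be $1$. Our counterexamples are built from spiral twists, whose role in comparing rotation with strain is known from John \cite{John} and Gutlyanski\u{\i} and Martio \cite{GM}. The bound for arbitrary methods combines these twists with the resisting oracle technique of Nemirovsky \cite{Nemirovsky}.

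Section~\ref{sec:pre} fixes the notation. The main results are stated in Section~\ref{sec:main}. We estimate the linearization error in Section~\ref{sec:basic}, prove convergence in Section~\ref{sec:conv} and construct the counterexamples in Section~\ref{sec:opt}. Section~\ref{sec:special} treats the H\"older, majorant and Lipschitz conditions, and Section~\ref{sec:final} lists what is left open.

\section{Preliminaries}\label{sec:pre}

Open and closed balls are written $B(x,r)$ and $B[x,r]$. For a bounded linear operator $G$ we put $\widehat G=\frac12(G+G^*)$, and $\widehat G\succeq cI$ means that $\ip{Gy}{y}\ge c\|y\|^2$ for all $y$. The normal cone mapping of a closed convex set $C$ is $\mathcal N_C$. The linearization error of $F$ is
\[
E_F(x,y):=F(y)-F(x)-F'(x)(y-x).
\]
The first two facts below are Theorems~3 and~1 of \cite{Rockafellar}. For the third, see \cite[Chapters~21 and~22]{BC}.

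\begin{lemma}\label{le:mono}
\begin{enumerate}
\item If $C\subset H$ is nonempty, closed and convex, and $G:C\to H$ is continuous and monotone, then $G+\mathcal N_C$ is maximal monotone.
\item The sum of two maximal monotone operators on $H$ is maximal monotone if the domain of one meets the interior of the domain of the other.
\item A maximal monotone operator on $H$ is surjective if it is strongly monotone or has bounded domain.
\end{enumerate}
\end{lemma}

In particular, if $S(x)\succeq cI$ with $c>0$, then exactly one point $y$ satisfies $F(x)+F'(x)(y-x)+T(y)\ni0$. We denote it by $N_{F+T}(x)$.

\begin{definition}
A \emph{modulus} is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. We put
\[
D(t):=\int_0^t\frac{\omega(s)}{s}\,ds\in[0,+\infty],
\]
and say that $\omega$ satisfies \emph{Dini's condition} if $D$ is finite.
\end{definition}

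Since $\omega$ is nondecreasing and $\omega(t)/t$ is nonincreasing, for $\lambda\ge1$ we have
\begin{equation}\label{eq:mod}
\omega(\lambda t)\le\lambda\omega(t),\qquad D(t)+\omega(t)\log\lambda\le D(\lambda t)\le D(t)+(\lambda-1)\omega(t).
\end{equation}

\section{Semi-local analysis of Newton's method}\label{sec:main}

Throughout, $H$, $\Omega$, $F$ and $T$ are as in \eqref{eq:ge}. At the starting point $x_0\in\Omega$ we assume that, for some $\mu>0$ and $b>0$,
\begin{equation}\label{eq:start}
S(x_0)\succeq\mu I,\qquad\|x_1-x_0\|\le b,\qquad\text{where }x_1=N_{F+T}(x_0).
\end{equation}
One may take $\mu=1/\|S(x_0)^{-1}\|$. In place of \eqref{eq:silva} we use the condition
\begin{equation}\label{eq:hyp}
\|S(y)-S(x)\|\le\mu\,\omega(\|y-x\|).
\end{equation}
Our convergence result is the following.

\begin{theorem}\label{th:main}
Let $\omega$ be a modulus. Suppose that \eqref{eq:start} holds, that $B(x_0,6b)\subset\Omega$, that \eqref{eq:hyp} holds for all $x,y\in B(x_0,6b)$, and that
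\begin{equation}\label{eq:crit}
D(2b)+7\omega(2b)<1.
\end{equation}
Then \eqref{eq:ge} has exactly one solution $x_*$ in $B(x_0,6b)$, and $\|x_*-x_0\|<2b$. The sequence \eqref{eq:newton} is well defined, stays in $B(x_*,2b)$ and converges $Q$-superlinearly to $x_*$. The errors $\delta_k=\|x_k-x_*\|$ satisfy
\begin{equation}\label{eq:rate}
\delta_{k+1}\le\frac{D(\delta_k)+5\omega(\delta_k)}{1-2\omega(2b)}\,\delta_k,\qquad k=0,1,\ldots.
\end{equation}
\end{theorem}

The next theorem is its converse.

\begin{theorem}\label{th:cycle}
Let $\omega$ be a modulus and let $b>0$ satisfy $D(b/(2\e))\ge1$, the value $+\infty$ being allowed. Then there are a continuously differentiable $F:\R^2\to\R^2$ and a point $x_0$ such that:
\begin{enumerate}
\item $F'(x_0)=I$, condition \eqref{eq:hyp} holds on $\R^2$ with $\mu=1$, and $\|S(x)-I\|\le1/2$ for all $x$;
\item $F$ has a unique zero, which lies at distance $b/\sqrt2$ from $x_0$;
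\item Newton's method for $F(x)=0$, started at $x_0$, runs periodically through the vertices of a square of side $b$.
\end{enumerate}
\end{theorem}

These theorems give \eqref{eq:summary}, because $D(2b)+7\omega(2b)\le D(b)+15\omega(b)$ and $D(b)\le D(b/(2\e))+\omega(b)\log(2\e)$.

Consider now all problems that satisfy \eqref{eq:start}, and \eqref{eq:hyp} on $\Omega=H$. Let $b_\omega$ be the supremum of those $b$ for which Newton's method is well defined and converges to a solution on all these problems, with $b_\omega=0$ if there is no such $b$.

\begin{corollary}\label{co:threshold}
We have $b_\omega>0$ if and only if $\omega$ satisfies Dini's condition. In that case
\[
\frac{\rho}{2\e^{7}}\le b_\omega\le2\e\rho,\qquad\text{where}\quad\int_0^\rho\frac{\omega(s)}{s}\,ds=1.
\]
\end{corollary}

When Dini's condition fails, one may hope to repair the method by damping, regularization or finite differences. In infinite dimension no such repair has a uniform guarantee. A \emph{method with $n$ evaluations} is a deterministic rule that starts at $y_0=0$ and chooses points $y_1,\ldots,y_n$ and an output $y_{n+1}$. Each $y_i$ may be an arbitrary function of the pairs $(F(y_j),F'(y_j))$ with $j<i$.

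\begin{theorem}\label{th:oracle}
Suppose that the modulus $\omega$ does not satisfy Dini's condition. Let $b>0$, $0<\varepsilon<1$ and $\dim H\ge2n+3$, and let $u_1\in H$ be a unit vector. For every method with $n$ evaluations there is a continuously differentiable $F:H\to H$ that satisfies \eqref{eq:hyp} on $H$ with $\mu=1$ and
\begin{equation}\label{eq:class}
F(0)=-bu_1,\qquad F'(0)=I,\qquad\|S(x)-I\|\le\varepsilon\quad\text{for all }x,
\end{equation}
and that has a unique zero $x_*$, for which $\|y_{n+1}-x_*\|\ge(1-\varepsilon)b/2$.
\end{theorem}

\begin{remark}
Conditions \eqref{eq:class} give $(1-\varepsilon)\|x_*\|^2\le b\ip{u_1}{x_*}$, that is, $\|x_*-ru_1\|\le r$ with $r=b/(2-2\varepsilon)$. As $\varepsilon\to0$, the lower bound of Theorem~\ref{th:oracle} therefore matches the error that is available from $F(0)$ alone.
\end{remark}

Dividing $F$ and $T$ by $\mu$ changes neither the solutions nor the iterates. \emph{In all the proofs and lemmas below we take $\mu=1$.}

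\subsection{Basic results}\label{sec:basic}

The values of $S$ on the segment $[x,y]$ control only the component of $E_F(x,y)$ along $y-x$. To bound the other components, we follow the mean rotation of $F$ on circles centered at $x$. The important feature of the next estimate is the coefficient $1$ of $D$.

\begin{lemma}\label{le:error}
Let $\omega$ satisfy Dini's condition and let $d=\|y-x\|$. If $B[x,d]\subset\Omega$ and \eqref{eq:hyp} holds on $B[x,d]$, then
\[
|\ip{E_F(x,y)}{y-x}|\le d^2\omega(d),\qquad\|E_F(x,y)\|\le d\,\bigl(D(d)+5\omega(d)\bigr).
\]
\end{lemma}

\begin{proof}
Assume $d>0$ and put $h=(y-x)/d$. Let $G(z)=E_F(x,x+z)$ and $\Sigma(z)=\widehat{G'(z)}=S(x+z)-S(x)$. Then $G(0)=0$, $G'(0)=0$ and $\|\Sigma(z)\|\le\omega(\|z\|)$. For every unit vector $u$ and $0<r\le d$,
\begin{equation}\label{eq:radial}
\frac{|\ip{G(ru)}{u}|}{r}=\left|\int_0^1\ip{\Sigma(\tau ru)u}{u}\,d\tau\right|\le\omega(r).
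\end{equation}
This proves the first inequality, and also the second if $\dim H=1$.

Fix a unit vector $h'\perp h$. Put $u=h\cos\theta+h'\sin\theta$, $v=-h\sin\theta+h'\cos\theta$ and
\[
p(r,\theta)=\frac{\ip{G(ru)}{u}}{r},\qquad q(r,\theta)=\frac{\ip{G(ru)}{v}}{r},\qquad\bar q(r)=\frac1{2\pi}\int_{-\pi}^{\pi}q(r,\theta)\,d\theta.
\]
Since $\partial_\theta u=v$ and $\partial_\theta v=-u$, differentiation gives
\begin{equation}\label{eq:polar}
r\,\partial_rq+\partial_\theta p=2\ip{\Sigma(ru)u}{v},\qquad\partial_\theta q=\ip{\Sigma(ru)v}{v}-p.
\end{equation}
Average the first identity over $\theta$. The shift $\theta\mapsto\theta+\pi/2$ sends $(u,v)$ to $(v,-u)$, and $\Sigma$ is self-adjoint, so
\[
r\,\bar q\,'(r)=\frac1\pi\int_{-\pi}^{\pi}\ip{\Sigma(ru)u}{v}\,d\theta=\frac1{2\pi}\int_{-\pi}^{\pi}\ip{[\Sigma(ru)-\Sigma(rv)]u}{v}\,d\theta.
\]
Hence $|\bar q\,'(r)|\le\omega(\sqrt2\,r)/r$. Also $\bar q(r)\to0$ as $r\to0$, because $G(z)=o(\|z\|)$. Integrating and using \eqref{eq:mod}, we get
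\[
|\bar q(d)|\le D(\sqrt2\,d)\le D(d)+(\sqrt2-1)\omega(d).
\]
The second identity in \eqref{eq:polar} and \eqref{eq:radial} give $|\partial_\theta q(d,\theta)|\le2\omega(d)$, and so
\[
|q(d,0)-\bar q(d)|\le\frac1{2\pi}\int_{-\pi}^{\pi}2\omega(d)\,|\theta|\,d\theta=\pi\omega(d).
\]
Now $\ip{E_F(x,y)}{h'}=d\,q(d,0)$, and $h'$ is any unit vector orthogonal to $h$. Adding the component along $h$, we obtain $\|E_F(x,y)\|\le d\,[D(d)+(\sqrt2+\pi)\omega(d)]$. Finally, $\sqrt2+\pi<5$.
\end{proof}

We next recall the usual estimate for one Newton step; compare \cite{Silva,Uko}.

\begin{lemma}\label{le:step}
If $x_*$ solves \eqref{eq:ge} and $S(x)\succeq cI$ with $c>0$, then $\|N_{F+T}(x)-x_*\|\le\|E_F(x,x_*)\|/c$.
\end{lemma}

\begin{proof}
Put $w=N_{F+T}(x)-x_*$. Monotonicity of $T$ at the points $N_{F+T}(x)$ and $x_*$ gives $\ip{F'(x)w-E_F(x,x_*)}{w}\le0$. Hence $c\|w\|^2\le\|E_F(x,x_*)\|\,\|w\|$.
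\end{proof}

We will prove that a solution exists before studying the iterates, by means of the following boundary criterion.

\begin{lemma}\label{le:exist}
Assume \eqref{eq:start}. Let $r>b$ be such that $B[x_0,r]\subset\Omega$ and $F$ is monotone on $B[x_0,r]$. If
\begin{equation}\label{eq:boundary}
\|x-x_1\|^2+\ip{E_F(x_0,x)}{x-x_1}>0\qquad\text{whenever }\|x-x_0\|=r,
\end{equation}
then \eqref{eq:ge} has a solution in $B(x_0,r)$.
\end{lemma}

\begin{proof}
Let $C=B[x_0,r]$. The point $x_1$ lies in the domain of $T$ and in the interior of $C$. By Lemma~\ref{le:mono}, the operator $F+\mathcal N_C+T$ has a zero $x\in C$. It suffices to show that $x$ is interior to $C$.

If it is not, then $\|x-x_0\|=r$ and $-F(x)-\lambda(x-x_0)\in T(x)$ for some $\lambda\ge0$. Also $-F(x_0)-F'(x_0)(x_1-x_0)\in T(x_1)$. With $w=x-x_1$, monotonicity of $T$ gives
\[
\ip{F'(x_0)w}{w}+\ip{E_F(x_0,x)}{w}+\lambda\ip{x-x_0}{w}\le0.
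\]
The first term is at least $\|w\|^2$, and $\ip{x-x_0}{w}\ge r^2-rb>0$. This contradicts \eqref{eq:boundary}.
\end{proof}

\subsection{Convergence analysis}\label{sec:conv}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By \eqref{eq:crit}, Dini's condition holds and $\omega(2b)<1/7$. On $B(x_0,6b)$ we have $S(x)\succeq(1-3\omega(2b))I$. Thus $F$ is strongly monotone on this ball, which therefore contains at most one solution.

We check \eqref{eq:boundary} with $r=2b$. Let $z=x-x_0$ have norm $2b$ and put $E=E_F(x_0,x)$. Lemma~\ref{le:error} gives $\|E\|\le2b$ and $\ip{E}{z}\ge-4b^2\omega(2b)>-b^2$. Hence
\[
\|z+E/2\|^2>3b^2+\|E\|^2/4\ge(b+\|E\|/2)^2.
\]
Since $\|x_1-x_0\|\le b$, it follows that $\|x-x_1+E/2\|>\|E\|/2$. Squaring gives \eqref{eq:boundary}. By Lemma~\ref{le:exist} there is a solution $x_*\in B(x_0,2b)$.

Suppose that $\delta_k<2b$, which is true for $k=0$. Then $\|x_k-x_0\|<4b$, so $S(x_k)\succeq(1-2\omega(2b))I$ and $x_{k+1}$ is well defined. Moreover $B[x_k,\delta_k]\subset B(x_0,6b)$, so Lemmas~\ref{le:step} and~\ref{le:error} give \eqref{eq:rate}. The fraction in \eqref{eq:rate} is at most
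\[
\frac{D(2b)+5\omega(2b)}{1-2\omega(2b)}<1.
\]
By induction the whole sequence is well defined and $\delta_k\to0$. The fraction in \eqref{eq:rate} then tends to $0$, so the convergence is $Q$-superlinear.
\end{proof}

\subsection{Optimality}\label{sec:opt}

The next lemma adds a prescribed skew-adjoint operator to the derivative at finitely many points. It does not change the values at these points, and it keeps the symmetric part under control.

\begin{lemma}\label{le:twist}
Let $W\ne0$ be a bounded operator with $W^*=-W$, and let $a>0$ satisfy $D(a/\e)\ge\|W\|$. Let $c_1,\ldots,c_l\in H$ have mutual distances at least $2a$. Then there is a continuously differentiable $V:H\to H$, vanishing outside the balls $B(c_j,a)$, such that $V(c_j)=0$ and $V'(c_j)=W$ for all $j$, and
\[
\|\widehat{V'(x)}\|\le\tfrac12\min\{\|W\|,\omega(a)\},\qquad\|\widehat{V'(y)}-\widehat{V'(x)}\|\le\omega(\|y-x\|),\qquad x,y\in H.
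\]
\end{lemma}

\begin{proof}
We first choose a modulus $\eta\le\omega$ such that
\begin{equation}\label{eq:eta}
\int_0^a\eta(s)\Bigl(\frac1s-\frac1a\Bigr)ds=\|W\|.
\end{equation}
If $\omega$ satisfies Dini's condition, then
\[
\int_0^a\omega(s)\Bigl(\frac1s-\frac1a\Bigr)ds-D(a/\e)=\int_{a/\e}^a\omega(s)\Bigl(\frac1s-\frac1a\Bigr)ds-\int_0^{a/\e}\frac{\omega(s)}a\,ds\ge0,
\]
because $\omega$ is nondecreasing and both weights on the right have total mass $1/\e$. So we may take $\eta=\lambda\omega$ with $0<\lambda\le1$. If Dini's condition fails, the integral in \eqref{eq:eta} is finite for the modulus $\min\{\omega(s),ks\}$ and tends to $+\infty$ with $k$. We then scale down this modulus for a large $k$.

Define
\[
U=\frac{W}{\|W\|},\qquad g(s)=\eta(s)\max\Bigl\{1-\frac sa,0\Bigr\},\qquad\varphi(r)=\int_r^\infty\frac{g(s)}s\,ds,\qquad V_0(z)=\varphi(\|z\|)\,Uz.
\]
Then $V_0$ vanishes at $0$ and outside $B(0,a)$. Since $\varphi(0)=\|W\|$, we have $V_0'(0)=W$. Let $z=ru$ with $\|u\|=1$, and let $P_u$ be the orthogonal projection onto $\R u$. Then
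\[
V_0'(z)=\varphi(r)U-g(r)UP_u,\qquad\widehat{V_0'(z)}=-\tfrac12\,g(r)\,(UP_u-P_uU).
\]
As $g$ is continuous and $g(0)=0$, the mapping $V_0$ is continuously differentiable.

If $M$ is self-adjoint and its spectrum lies in an interval of length $\ell$, then
\begin{equation}\label{eq:comm}
\|UM-MU\|\le\ell.
\end{equation}
Indeed, after subtracting a multiple of $I$ from $M$ we may assume that $\|M\|\le\ell/2$. Taking $M=P_u$, we obtain for $r\le a$
\begin{equation}\label{eq:size}
2\,\|\widehat{V_0'(z)}\|\le g(r)\le\min\{\|W\|,\ \omega(a-r)\}.
\end{equation}
Here $g(r)\le\int_0^rg(s)\,ds/s\le\|W\|$ because $g(s)/s$ is nonincreasing, and $g(r)\le\omega(a)(a-r)/a\le\omega(a-r)$ by concavity.

Now take $z=ru$ and $z'=sv$, where $u,v$ are unit vectors at angle $\theta$, $0\le s\le r\le a$ and $r>0$. Put $d=\|z-z'\|$, $\sigma=s/r$ and $\gamma=|g(r)-g(s)|/\eta(r)$. In the identity
\[
g(r)-g(s)=\bigl(\eta(r)-\eta(s)\bigr)\Bigl(1-\frac ra\Bigr)-\eta(s)\,\frac{r-s}a,
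\]
the right side is a difference of two numbers in $[0,(1-\sigma)\eta(r)]$. Hence $0\le\gamma\le1-\sigma$. Since $g(r)$ and $g(s)$ lie in $[0,\eta(r)]$, we also have $g(r)g(s)\le(1-\gamma)\eta(r)^2$.

On a plane containing $u$ and $v$, the operator $M=g(r)P_u-g(s)P_v$ has trace $g(r)-g(s)$ and determinant $-g(r)g(s)\sin^2\theta\le0$. It vanishes on the orthogonal complement. So \eqref{eq:comm} applies with $\ell^2=(g(r)-g(s))^2+4g(r)g(s)\sin^2\theta$, and
\[
\|\widehat{V_0'(z)}-\widehat{V_0'(z')}\|^2\le\eta(r)^2\Bigl[\frac{\gamma^2}4+(1-\gamma)\sin^2\theta\Bigr].
\]
The bracket is at most $1$. It is also convex in $\gamma$, and at both endpoints $\gamma=0$ and $\gamma=1-\sigma$ it is at most
\[
\frac{d^2}{r^2}=(\sigma-\cos\theta)^2+\sin^2\theta=(1-\sigma)^2+2\sigma(1-\cos\theta);
\]
at the second endpoint we use $\sin^2\theta\le2(1-\cos\theta)$. Therefore
\begin{equation}\label{eq:sameball}
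\|\widehat{V_0'(z)}-\widehat{V_0'(z')}\|\le\eta(r)\min\{1,d/r\}\le\eta(d)\le\omega(d).
\end{equation}

Finally, let $V(x)=\sum_jV_0(x-c_j)$. The balls $B(c_j,a)$ are disjoint, so only the last inequality of the lemma remains to be checked. If $x$ and $y$ lie in the same ball, it is \eqref{eq:sameball}. Otherwise each of the two points either lies in no ball, or lies within distance $\|y-x\|$ of the boundary of its ball. By \eqref{eq:size}, both $\widehat{V'(x)}$ and $\widehat{V'(y)}$ then have norm at most $\omega(\|y-x\|)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cycle}]
Let $J$ be the rotation of $\R^2$ by $\pi/2$ and take $\|x_0\|=b/\sqrt2$. The four points $c_j=J^jx_0$ are the vertices of a square of side $b$. Apply Lemma~\ref{le:twist} with $W=J$ and $a=b/2$, and put
\[
F(x)=x-Jx+V(x).
\]
Then $S(x)=I+\widehat{V'(x)}$ and $F'(c_j)=I$, which gives the first assertion. The origin lies outside the four balls, so $F(0)=0$. This zero is unique because $F$ is strongly monotone. The Newton step from $c_j$ leads to $c_j-F(c_j)=Jc_j$, which is the next vertex.
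\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:threshold}]
If Dini's condition fails, Theorem~\ref{th:cycle} applies to every $b>0$. If it holds, $D$ is continuous, strictly increasing and unbounded, so $\rho$ is well defined. Theorem~\ref{th:cycle} then applies to every $b\ge2\e\rho$. For $b<\rho/(2\e^7)$, inequality \eqref{eq:mod} gives $D(2b)+7\omega(2b)\le D(2\e^7b)<1$, and Theorem~\ref{th:main} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:oracle}]
Put $\nu=2n+3$. Choose a unit vector $\kappa\in\R^\nu$ whose even coordinates vanish, whose odd coordinates are positive, and such that $\kappa_1\kappa_\nu>(1-\varepsilon)/2$. Let $A$ be the skew-symmetric tridiagonal matrix determined by
\[
A_{j,j-1}=1/\kappa_{j-1},\qquad A_{j,j+1}=-1/\kappa_{j+1},\qquad j\text{ even}.
\]
Then $A\kappa=0$. All the entries next to the diagonal are nonzero, so a vector of $\ker A$ is determined by its first coordinate, and $\ker A=\R\kappa$. Since $A$ is skew-symmetric, $(I+\lambda A)^{-1}$ tends to the orthogonal projection onto $\ker A$ as $\lambda\to\infty$. Fix $\lambda>0$ such that the $(\nu,1)$ entry of $(I+\lambda A)^{-1}$ exceeds $(1-\varepsilon)/2$.

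We will extend $u_1$ to an orthonormal system $u_1,\ldots,u_\nu$. Given this system, define
\[
Wu_j=\lambda\sum_iA_{ij}u_i,\qquad W=0\ \text{ on }\{u_1,\ldots,u_\nu\}^\perp,\qquad L(x)=x+Wx-bu_1.
\]
The system is chosen while the method runs with the answers $(L(y_i),I)$. The first answer is $(-bu_1,I)$. Let $1\le i\le n+1$, and suppose that $u_1,\ldots,u_{2i-1}$ and the answers at $y_0,\ldots,y_{i-1}$ are fixed. Then $y_i$ is determined. Extend the system by a vector $u_{2i}$ such that $y_i\in\operatorname{span}\{u_1,\ldots,u_{2i}\}$, and then by any $u_{2i+1}$. As $A$ is tridiagonal, $L(y_i)$ does not depend on the later choices. This fixes the answer at $y_i$ and completes the induction.

All the points $y_0,\ldots,y_{n+1}$ are orthogonal to $u_\nu$. The zero $x_*=b(I+W)^{-1}u_1$ of $L$ satisfies $\ip{x_*}{u_\nu}>(1-\varepsilon)b/2$. Hence $\|y_i-x_*\|>(1-\varepsilon)b/2$ for every $i$.

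Take $a>0$ so small that $\omega(a)\le\varepsilon$ and the distinct points among $y_0,\ldots,y_n,x_*$ are at least $2a$ apart. Since $D(a/\e)=+\infty$, Lemma~\ref{le:twist} applies to the operator $-W$ and the distinct points among $y_0,\ldots,y_n$. Put $F=L+V$. This mapping satisfies \eqref{eq:hyp} and \eqref{eq:class}. It is strongly monotone, and $F(x_*)=0$. Moreover $F(y_i)=L(y_i)$ and $F'(y_i)=I$ for $i\le n$. So the method applied to $F$ receives exactly the answers above, and it returns $y_{n+1}$.
\end{proof}

\section{Some special cases}\label{sec:special}

We now apply the main results to H\"older moduli. We then turn to the conditions used in \cite{Silva}, for which a pointwise identity gives finer information.

\subsection{Under H\"older-type condition}

For $\omega(t)=Kt^\alpha$ we have $D(t)=Kt^\alpha/\alpha$. Theorems~\ref{th:main} and~\ref{th:cycle} give at once the following result.

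\begin{corollary}\label{co:holder}
Let $\omega(t)=Kt^\alpha$, with $K>0$ and $0<\alpha\le1$. Then
\[
\frac{\alpha}{2^\alpha(1+7\alpha)}\le Kb_\omega^\alpha\le(2\e)^\alpha\alpha.
\]
In particular, the optimal Kantorovich constant is $Kb_\omega^\alpha=\alpha+O(\alpha^2)$ as $\alpha\to0$. If $Kb^\alpha$ is smaller than the left side, the convergence has $Q$-order at least $1+\alpha$.
\end{corollary}

\begin{remark}
Here $D(b_\omega)\to1$ as $\alpha\to0$, so the number $1$ in \eqref{eq:crit} cannot be increased. The situation is different when $F'$ itself is H\"older with constant $K$. Then $\|E_F(x,y)\|\le\|y-x\|\,\omega(\|y-x\|)$, the term $D$ can be dropped from the proof of Theorem~\ref{th:main}, and $Kb^\alpha<1/14$ suffices for every $\alpha$. Thus knowing only the symmetric part costs a factor of order $\alpha$.
\end{remark}

\subsection{Under the majorant condition}

Let $B(x_0,R)\subset\Omega$, and let $f:[0,R)\to\R$ be twice continuously differentiable, with $f'$ convex and increasing. With $\mu=1$, the analogue of \eqref{eq:silva} for the symmetric part is
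\begin{equation}\label{eq:maj}
\|S(y)-S(x)\|\le f'(t+d)-f'(t),\qquad t=\|x-x_0\|,\quad d=\|y-x\|,\quad t+d<R.
\end{equation}

\begin{lemma}\label{le:ellipse}
Suppose that \eqref{eq:maj} holds for all such $x$ and $y$. Let $y=x+dh$ with $\|h\|=1$ and $t+d<R$. Then, for every unit vector $v$,
\begin{align}
\|F'(y)-F'(x)\|&\le3\,[f'(t+d)-f'(t)],\label{eq:three}\\
|\ip{E_F(x,y)}{v}|&\le[f(t+d)-f(t)-f'(t)d]\,\sqrt{9-8\ip{h}{v}^2}.\label{eq:ellipse}
\end{align}
\end{lemma}

\begin{proof}
Take $x_0=0$. Suppose first that $F$ is smooth and that $\|S'(z)\|\le L$ at some point $z$. Put $\sigma(h;u,v)=\ip{(S'(z)h)u}{v}$. The symmetry of $F''(z)$ gives the classical identity (see \cite{Ciarlet})
\[
\ip{F''(z)(h,u)}{v}=\sigma(h;u,v)+\sigma(u;h,v)-\sigma(v;h,u).
\]
Hence $\|F''(z)\|\le3L$. Let $c=\sigma(h;h,h)=\ip{F''(z)(h,h)}{h}$, and let $h'\perp h$ be a unit vector. The linear forms $\sigma(h;h,\cdot)$ and $\sigma(\cdot;h,h)$ have norm at most $L$ and take the value $c$ at $h$. So their values at $h'$ are at most $\sqrt{L^2-c^2}$ in absolute value, and
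\[
|\ip{F''(z)(h,h)}{h'}|=|2\sigma(h;h,h')-\sigma(h';h,h)|\le3\sqrt{L^2-c^2}.
\]
Decomposing $v$ along $h$ and $h^\perp$ and using the Cauchy--Schwarz inequality, we get
\[
|\ip{F''(z)(h,h)}{v}|\le L\sqrt{9-8\ip{h}{v}^2}.
\]
By \eqref{eq:maj} we have $\|S'(z)\|\le f''(\|z\|)$. Since $f''$ is nondecreasing, at $z=x+sh$ we may take $L=f''(t+s)$. Both assertions now follow from
\[
F'(y)-F'(x)=\int_0^dF''(x+sh)(h,\cdot)\,ds,\qquad E_F(x,y)=\int_0^d(d-s)F''(x+sh)(h,h)\,ds.
\]

In the general case, test \eqref{eq:three} on a pair of vectors. Each assertion then involves only finitely many vectors. Let $X$ be their span and $P$ the orthogonal projection onto $X$. The mapping $PF|_X$ still satisfies \eqref{eq:maj}, so we may assume that $H$ has finite dimension. Then $S$ is locally Lipschitz and $\|S'(z)\|\le f''(\|z\|)$ almost everywhere. Mollify $F$ with a nonnegative kernel supported in $B(0,\epsilon)$. For small $\epsilon$ the argument above applies with $L=f''(t+s+\epsilon)$. The mollifications and their derivatives converge to $F$ and $F'$ at $x$ and $y$, so letting $\epsilon\to0$ finishes the proof.
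\end{proof}

\begin{remark}
By \eqref{eq:three}, condition \eqref{eq:maj} implies \eqref{eq:silva} with $f$ replaced by $3f(t)+2t-2f(0)$. The majorant theory of \cite{Silva} is thus available with this new function. The factor $3$ in \eqref{eq:three} is attained by the mappings $Q_a$ below. In the Lipschitz case, however, this reduction gives only the constant $1/6$, which we now improve.
\end{remark}

\subsection{Under Lipschitz-type condition}

For $0\le t\le1$ define $m(t)\ge0$ by
\[
m(t)^2=t^2-\frac98\,t^3\bigl(\sqrt{t^2+2}-t\bigr).
\]
For $t>0$, the derivative of the right side has the sign of $(8+18t^2)\sqrt{t^2+2}-9t(2t^2+3)$. The difference of the squares of these two terms is $128-89t^2-36t^4>0$. So $m$ is well defined and strictly increasing, and $m(t)\le t$. Put
\[
\beta:=m(1)=\sqrt{\frac{17-9\sqrt3}{8}}=0.42005\ldots.
\]
The function $m$ and the number $\beta$ take the roles of $t-t^2/2$ and $1/2$ in Kantorovich's theorem.

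\begin{theorem}\label{th:lip}
Suppose that \eqref{eq:start} holds and that, for some $K>0$, we have $B(x_0,1/K)\subset\Omega$ and
\[
\|S(y)-S(x)\|\le\mu K\|y-x\|,\qquad x,y\in B(x_0,1/K).
\]
For $Kb\le\beta$ put $t_*=m^{-1}(Kb)/K$.
\begin{enumerate}
\item If $Kb<\beta$, then \eqref{eq:ge} has exactly one solution $x_*$ in $B(x_0,1/K)$, and $\|x_*-x_0\|\le t_*$.
\item If $Kb\le1/3$, then the sequence \eqref{eq:newton} is well defined and converges to $x_*$, with
\[
\|x_{k+1}-x_*\|\le5K\|x_k-x_*\|^2,\qquad k=0,1,\ldots.
\]
\item Whenever $0<Kb\le\beta$, there is a quadratic mapping $F:\R^2\to\R^2$ that satisfies the hypotheses with $T\equiv0$, and whose only zero in $B[x_0,1/K]$ lies at distance exactly $t_*$ from $x_0$. Hence both $t_*$ and $\beta$ are optimal in the first assertion.
\end{enumerate}
\end{theorem}

\begin{proof}
After a translation and a rescaling, $x_0=0$ and $\mu=K=1$. Then $S(x)\succeq(1-\|x\|)I$, so $F$ is strictly monotone on $B(0,1)$ and this ball contains at most one solution. Lemma~\ref{le:ellipse} applies with $R=1$ and $f''\equiv1$, and the bracket in \eqref{eq:ellipse} equals $d^2/2$.

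\medskip\noindent\emph{First assertion.}
Let $t_*<r<1$, so that $b<m(r)\le r$. By Lemma~\ref{le:exist} and uniqueness, it suffices to prove \eqref{eq:boundary} for each such $r$. Suppose that it fails at a point $x$ with $\|x\|=r$. Let $\phi$ be the angle between $x$ and $w=x-x_1\ne0$. By \eqref{eq:ellipse},
\[
\|w\|\le\frac{r^2}{2}\sqrt{9-8\cos^2\phi}.
\]
Equivalently, the numbers $\xi=2\|w\|/(3r^2)$ and $\zeta=(\sqrt8/3)\cos\phi$ satisfy $\xi^2+\zeta^2\le1$. Now
\begin{equation}\label{eq:form}
\|x_1\|^2=r^2+\|w\|^2-2r\|w\|\cos\phi=r^2+\frac94\,r^3\bigl(r\xi^2-\sqrt2\,\xi\zeta\bigr).
\end{equation}
The least eigenvalue of the quadratic form $r\xi^2-\sqrt2\,\xi\zeta$ is $(r-\sqrt{r^2+2})/2<0$. Therefore $\|x_1\|\ge m(r)>b$, a contradiction.

\medskip\noindent\emph{Second assertion.}
Since $m(0.51)^2>0.1118>1/9$, we have $\|x_*\|<0.51$. By \eqref{eq:ellipse}, $\|E_F(x,y)\|\le\frac32\|y-x\|^2$ whenever $\|x\|+\|y-x\|<1$. With $\delta_k=\|x_k-x_*\|$, Lemma~\ref{le:step} gives
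\begin{equation}\label{eq:quad}
\delta_{k+1}\le\frac{3\,\delta_k^2}{2(1-\|x_k\|)}\qquad\text{whenever }\|x_k\|+\delta_k<1.
\end{equation}
We need a better bound for $\delta_1$. Since $E_F(x_0,x_1)-F(x_1)\in T(x_1)$ and $-F(x_*)\in T(x_*)$,
\[
\ip{F(x_1)-F(x_*)}{x_1-x_*}\le\|E_F(x_0,x_1)\|\,\delta_1\le\delta_1/6.
\]
Integrating $S(x)\succeq(1-\|x\|)I$ along $[x_*,x_1]$, we see that the left side is at least $(1-\frac12\|x_1\|-\frac12\|x_*\|)\delta_1^2\ge0.578\,\delta_1^2$. Thus $\delta_1<0.29$, and \eqref{eq:quad} gives $\delta_2\le\frac94\delta_1^2<0.19$.

If $\delta_k<0.19$, then $\|x_k\|<0.7$, and \eqref{eq:quad} gives $\delta_{k+1}\le5\delta_k^2\le0.95\,\delta_k$. By induction the sequence is well defined and converges to $x_*$. The stated estimate also holds for $k=0$ and $k=1$, by \eqref{eq:quad}.

\medskip\noindent\emph{Third assertion.}
Identify $\R^2$ with $\mathbb C$. For $|a|=1$ put $Q_a(z)=a|z|^2-\frac12\bar az^2$. Then
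\[
Q_a'(z)v=(a\bar z-\bar az)\,v+az\,\bar v.
\]
The first term is multiplication by an imaginary number, so it is skew-symmetric. The second is symmetric, depends linearly on $z$ and has norm $|z|$. Hence the symmetric part of $Q_a'$ is Lipschitz with constant $1$. For real $r$ we have
\[
Q_a(r)=\tfrac12r^2(\operatorname{Re}a+3i\operatorname{Im}a).
\]
In particular, $|Q_i''(0)(1,1)|=3$, which shows that \eqref{eq:three} is sharp.

Let $r=t_*\in(0,1]$ and $s=\sqrt{r^2+2}$, and set
\[
\xi=\sqrt{\frac{s-r}{2s}},\qquad\zeta=\sqrt{\frac{s+r}{2s}}.
\]
Then $\xi^2+\zeta^2=1$ and $r\xi^2-\sqrt2\,\xi\zeta=(r-s)/2$. Since $\zeta^2\le\frac12(1+1/\sqrt3)<8/9$, there is an angle $\phi$ with $\cos\phi=3\zeta/\sqrt8$. Define
\[
w=\tfrac32r^2\xi\,\e^{i\phi},\qquad x_1=r-w,\qquad a=-\frac{\cos\phi+3i\sin\phi}{3\xi}.
\]
By the identity \eqref{eq:form}, $|x_1|=m(r)=b$. From $\cos^2\phi+9\sin^2\phi=9\xi^2$ we obtain $|a|=1$ and
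\[
\ip{Q_a(r)}{\e^{i\phi}}=-\tfrac32r^2\xi=-|w|.
\]
Hence $Q_a(r)=-(1+i\tau)w$ for some real $\tau$. Put
\[
F(z)=(1+i\tau)(z-x_1)+Q_a(z).
\]
Then $S(0)=I$, the mapping $S$ is Lipschitz with constant $1$, the Newton step from $0$ leads to $x_1$, and $F(r)=0$. Finally, $S$ is positive definite in the open unit disc, so $F$ is strictly monotone on the closed disc and has no other zero there.
\end{proof}

\section{Final remarks}\label{sec:final}

A modulus of continuity for the symmetric part of the derivative supports a Kantorovich theorem exactly when it satisfies Dini's condition. The equation $D(\rho)=1$ then gives the longest admissible first step up to absolute factors, which we have not tried to optimize. Two questions remain open. In the Lipschitz case $\beta$ is the exact constant for solvability, but for the convergence of Newton's method we have shown only that the best constant lies in $[1/3,\beta]$. Also, Theorem~\ref{th:oracle} concerns deterministic methods, and we do not know whether it extends to randomized ones.

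\end{document}
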